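# Causal Equivalence of Turing Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Gladyshev, Alechina and Logan represent a Turing machine as a temporal causal model, in which an intervention can overwrite a tape cell at a given step and a given distance from the head. We ask whether one can decide if two machines respond alike to all such interventions, on all finite initial tapes, when we observe only the step, if any, at which they accept. For deterministic one-tape machines over a common alphabet, we prove that this problem is NL-complete if interventions may reach all cells within distance $r$ of the head, for every fixed $1\le r\le\infty$. For $r=\infty$ and a fixed alphabet, $O(n^2)$ atomic interventions suffice to distinguish inequivalent machines with $n$ states. Over a sufficiently large fixed alphabet, each of three changes makes the problem undecidable: taking $r=0$, allowing one nondeterministic choice, or allowing only $n^2/900$ atomic interventions.

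## 1 Introduction

Structural Equation Models describe both what a system does and what it would do if some of its variables were set from outside [Pearl, 2000; Halpern, 2016]. Their temporal extension, TSEMs, lets each intervention take place at a specified step [Gladyshev et al., 2025]. Gladyshev et al. [2026] encode every Turing machine as a TSEM, called its *causal calculator*, and propose interventions on the tape as a model of soft errors. They also point to the comparison of structurally different models under interventions as a direction for research.

Equivalence under interventions has been defined for static models [Beckers, 2021], TSEMs [Gladyshev et al., 2025] and programs [Ibeling and Icard, 2019]. The cost of separating finite acyclic models is studied by Khanzadeh et al. [2026]. For Turing machines one might expect only negative results. Ordinary equivalence is undecidable, and so is the truth of a single counterfactual about halting [Ibeling and Icard, 2018; Gladyshev et al., 2026].

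On the other hand, unreliable memory makes some reachability and termination problems decidable [Asarin and Bouajjani, 2001; Mayr, 2003], although machines can resist sparse faults [Çapuni and Gács, 2012]. The closest result we know is that of Dam [2006], who proves strong low bisimulation decidable for a parallel while-language with a decidable theory of expressions. That relation compares the public store after each step and then quantifies over stores afresh.

In this paper we show that equivalence of deterministic causal calculators under tape interventions is decidable in polynomial time, with only the time of acceptance observed. Here the memory is unbounded, is never observed, and keeps its contents unless overwritten. Equivalent machines may therefore write different symbols and move in different directions. To our knowledge, this decision problem has not been considered before.

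Our results concern one-tape machines over a common alphabet, deterministic unless stated otherwise.

1. Equivalence under interventions within distance $r$ of the head is NL-complete for every fixed $1\le r\le\infty$ (Section 3).
2. For $r=\infty$ and a fixed alphabet, quadratically many steps and interventions suffice to expose inequivalence (Section 4).
3. With at least 16 symbols, equivalence is undecidable for $r=0$, with one nondeterministic choice, or with a small quadratic budget of interventions (Section 5).
4. For $r\ge1$, machines that reach a verdict in every experiment can be compared by verdicts alone. For $r=\infty$, the number of states can be minimised. Both tasks take polynomial time (Section 6).

## 2 Causal Calculators and Equivalence

In this section we recall the causal calculator of Gladyshev et al. [2026] and define equivalence.

A Turing machine $T$ has states $Q$, an initial state $q_0$, final states $F$, and a tape alphabet $\Gamma$ containing the blank $\#$ and at least one other symbol. Its instructions are
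$$\delta(q,a)=(\mathit{Out}(q,a),\mathit{Sym}(q,a),\mathit{Dir}(q,a))\in Q\times\Gamma\times\{-1,1\}.$$
The tape is irrelevant after acceptance, so we put $\delta(q,a)=(q,a,1)$ for $q\in F$. A word *leads* from one state to another by repeated application of $\mathit{Out}$. A *tape* is a map $x:\mathbb Z\to\Gamma$ with finitely many non-blank values, and $x[i\leftarrow a]$ is $x$ with $a$ placed at index $i$.

**Definition 1 (Causal calculator).** The calculator of $T$ has a variable $S$ with range $Q$ and variables $X_i$, $i\in\mathbb Z$, with range $\Gamma$. If their values are $(q,x)$ and $\delta(q,x_0)=(q',b,d)$, then their next values are $(q',y)$, where $y_{-d}=b$ and $y_i=x_{i+d}$ for $i\ne-d$.

Thus cells are indexed relative to the head, and a move $d$ decreases every index by $d$. The atomic intervention $do(X_i^t\leftarrow a)$ sets $X_i$ to $a$ at step $t$, before the values for step $t+1$ are computed. We do not intervene on $S$, whose range differs between machines.

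**Definition 2 (Equivalence).** Let $r\in\mathbb N\cup\{\infty\}$. An *experiment of radius $r$* consists of an initial tape and finitely many atomic interventions $do(X_i^t\leftarrow a)$ with $|i|\le r$, at most one for each $(t,i)$. Its *outcome* is the first step at which $S\in F$, or $\infty$ if there is none. For machines over the same alphabet, we write $T_1\equiv_r T_2$ if they have the same outcome in every experiment of radius $r$.

As an illustration, fix $m\ge2$. Let $T_1$ move right, left, left, right, and let $T_2$ move left, right, right, left. Both then move right $m$ times. Up to this point they write blanks and ignore what they scan. Finally, each accepts if the scanned symbol is non-blank and otherwise enters a non-final sink.

The decisive cell has indices $m-1$ and $m+1$ in the two machines at steps 1 and 3, and equal indices at the other steps. Hence $T_1\equiv_r T_2$ for $r\le m-2$. However, on the blank tape, $do(X_{m-1}^1\leftarrow a)$ with $a\neq\#$ makes only $T_1$ accept. So the relations $\equiv_r$ are all different.

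## 3 Deciding Equivalence

In this section we fix $1\le r\le\infty$ and decide $\equiv_r$. We work in the disjoint union of the two machines, which has $n$ states.

The intuition is as follows. If we intervene on $X_0$ at every step, the machines behave as finite automata. Any further difference needs a step at which we leave $X_0$ alone and the machines scan different symbols. It then suffices to know whether these two symbols make a difference to *one* of the machines. Since we can overwrite each cell just after the head leaves it, the rest of that machine's tape can be arranged at will. The algorithm therefore need not remember it.

Call $(s,i)$ a *site* if $s=0$ or $|i|\le r$. Absorbing interventions at step 0 into the initial tape, we view an experiment as assigning symbols to all sites $(0,i)$ and to finitely many others.

**Definition 3 (Fork).** A *fork* is a tuple $\langle p,a;q,b\rangle$ of states $p,q$, both final or both non-final, and symbols $a,b$. An experiment applied to it gives two runs. Run 1 starts in $p$ with the initially scanned symbol replaced by $a$, and run 2 starts in $q$ with it replaced by $b$. The fork is *separable* if the outcomes differ in some experiment of radius $r$.

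Clearly $T_1\not\equiv_r T_2$ iff exactly one of their initial states $q_0^1,q_0^2$ is final, or some fork $\langle q_0^1,a;q_0^2,a\rangle$ is separable.

Fix a fork and a word $w=w_1\dots w_{t-1}$, where $t\ge1$. An experiment *forces* $w$ if it assigns $w_s$ to $(s,0)$ for $1\le s<t$. In such an experiment, the fork and $w$ determine all instructions executed before step $t$. Let $p_w,q_w$ be the states of the two runs at step $t$, and let $d_j(s)$ be the move of run $j$ at step $s$.

The *target* of run $j$ is the cell it scans at step $t$. Its index at step $s\le t$ is
$$i_j(s)=d_j(s)+\dots+d_j(t-1).$$
Let $\ell_j$ be the last $s<t$ with $i_j(s)=0$, or $-1$ if there is none. The sites at which the target can be changed between that visit and step $t$ form the set
$$K_j=\{(s,i_j(s)) : \ell_j<s<t \text{ and } (s,i_j(s)) \text{ is a site}\}.$$

The earliest site of $K_j$ is at step $\ell_j+1$, since every $(0,i)$ is a site and a cell has index $\pm1$ just after it is scanned. In particular, $K_1=K_2$ implies $\ell_1=\ell_2$.

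Let $z_j$ be the symbol that run $j$ scans at step $t$ if $(t,0)$ is unassigned. It is the symbol at the latest assigned site of $K_j$. If no site of $K_j$ is assigned, then $\ell_j\ge0$ and $z_j$ is the symbol written by run $j$ at step $\ell_j$.

**Lemma 1.** *The separable forks form the least set $\mathcal P$ that contains a fork whenever, for some word $w$, one of the following holds:*

- *(R1) exactly one of $p_w,q_w$ is final;*
- *(R2) $K_1\ne K_2$, and $\langle p_w,c;p_w,c'\rangle\in\mathcal P$ for some symbols $c,c'$;*
- *(R3) $\ell_1\ge0$, and $\langle p_w,c;p_w,c'\rangle\in\mathcal P$ for the symbols $c,c'$ written by the two runs at step $\ell_1$.*

*Proof.* If an experiment $E$ leaves $(t,0)$ unassigned, let $E_e$ be $E$ with the symbol $e$ assigned to $(t,0)$. Run $j$ is the same under $E$ as under $E_{z_j}$.

**Every separable fork is in $\mathcal P$.** Choose an experiment $E$ and a step $h\ge1$ at which exactly one run is in a final state. Make this choice so as to minimise the *cost* $m$, the number of steps $1\le s<h$ with $(s,0)$ unassigned. We use induction on $m$. If $m=0$, then (R1) applies.

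Otherwise, let $t$ be the first such step and $w$ the word forced before it. Each $E_e$ has cost $m-1$. By minimality, the two runs under $E_e$ agree on whether they have accepted by step $h$. Call this truth value $\psi(e)$. The runs disagree under $E$, so $\psi(z_1)\ne\psi(z_2)$.

Hence the tape of run 1 at step $t$, together with the rest of $E$, separates $\langle p_w,z_1;p_w,z_2\rangle$ at cost $m-1$. By induction this fork is in $\mathcal P$. If $K_1\ne K_2$, then (R2) applies. If $K_1=K_2$, no site of this set is assigned, because $z_1\ne z_2$. Then $z_1,z_2$ were written at step $\ell_1=\ell_2\ge0$, and (R3) applies.

**Every fork in $\mathcal P$ is separable.** For (R1), force $w$. For (R2) and (R3), assume inductively that $\langle p_w,c;p_w,c'\rangle$ is separated by a tape $y$ and interventions $J$ at positive steps. Suppose for a contradiction that the given fork is not separable.

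Call an experiment *suitable* if it forces $w$, leaves $(t,0)$ unassigned, gives run 1 the symbol $y_i$ at every index $i\ne0$ at step $t$, and continues with $J$ delayed by $t$ steps. For suitable $E$, the outcome of run 1 under $E_e$ is a value $\varphi(e)$ independent of $E$, and $\varphi(c)\ne\varphi(c')$. By our supposition, run 2 also has outcome $\varphi(e)$ under $E_e$. Applying the supposition to $E$ itself gives
$$\varphi(z_1)=\varphi(z_2)\quad\text{in every suitable experiment.}\tag{1}$$

We build a suitable $E^0$ by forcing $w$, adding the delayed $J$, and preparing each cell other than the target of run 1. If the last step before $t$ at which run 1 scans the cell is $s$, assign the required symbol to $(s+1,-d_1(s))$. If there is no such step, put the symbol on the initial tape. The remaining initial symbols are blank. Note that $E^0$ assigns no site of $K_1$ at a positive step.

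**Case** $K_1\not\subseteq K_2$. Take a site in $K_1\setminus K_2$ and modify $E^0$ by assigning any symbol $e$ to it. The experiment remains suitable, $z_1$ becomes $e$, and $z_2$ is unchanged. Taking $e=c$ and $e=c'$ in (1) gives $\varphi(c)=\varphi(c')$, a contradiction.

**Case** $K_2\not\subseteq K_1$. Run 2 has different outcomes under $E^0_c$ and $E^0_{c'}$, so $\langle q_w,c;q_w,c'\rangle$ is separable. Exchanging the runs puts us in the previous case.

**Case** $K_1=K_2$. The rule used is (R3), so $\ell_1=\ell_2\ge0$ and $E^0$ assigns no site of $K_1$. Thus $z_1=c$ and $z_2=c'$, contradicting (1). ∎

The conditions on $w$ can be checked by following one cell with a counter. Alur and Černý [2011] make a similar use of a counter to compare streaming transducers.

**Lemma 2.** *Given the machines, a fork, a state $p'$ and symbols $c,c'$, each of the following can be tested in NL:*

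- *(a) some $w$ has $p_w=p'$ and $K_1\ne K_2$;*
- *(b) some $w$ has $p_w=p'$ and $\ell_1\ge0$, and the runs write $c,c'$ at step $\ell_1$.*

*Proof.* See the Technical Appendix. ∎

**Theorem 1.** *For every fixed $1\le r\le\infty$, deciding $T_1\equiv_r T_2$ for deterministic machines is NL-complete.*

*Proof.* Each rule in Lemma 1 refers to at most one further fork. To verify inequivalence, guess a chain of forks that ends with (R1), keeping only the current link in memory. The links are checked by Lemma 2, and (R1) is reachability among pairs of states. So inequivalence is in NL, which is closed under complement [Immerman, 1988; Szelepcsényi, 1988].

For hardness, take a directed graph of out-degree two with a source and a goal. Let $T_1$ have the vertices as states, start at the source, and follow the edge selected by the scanned symbol while moving right. Only the goal is final. Then $T_1$ is equivalent to a machine without final states iff the goal is unreachable. ∎

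## 4 Bounding the Number of Interventions

In this section $r=\infty$. We show that a difference can then be traced through one variable at a time, which yields short experiments.

For configurations $\lambda,\lambda'$, let $D(\lambda,\lambda')$ be the least $t$ such that, under some finite set of tape interventions, exactly one of their computations has accepted by step $t$. It is $\infty$ if there is no such $t$. Clearly
$$D(\lambda,\lambda'')\ge\min\{D(\lambda,\lambda'),D(\lambda',\lambda'')\}.\tag{2}$$
Define
$$v(p,q)=\min_x D\big((p,x),(q,x)\big),\qquad v(q,a,b,i)=\min_x D\big((q,x[i\leftarrow a]),(q,x[i\leftarrow b])\big).$$
The next proof uses the familiar hybrid argument of changing one variable at a time, as in [Ibeling and Icard, 2019, Proposition 1].

**Lemma 3.** $D((p,x),(q,y))=\min\{v(p,q),\ \min_i v(p,x_i,y_i,i)\}$.

*Proof.* Denote the left side by $\Delta$. Changing $x$ into $y$ cell by cell and then changing $p$ into $q$ gives "$\ge$" by (2).

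Conversely, interventions at step 0 can turn both tapes into any tape $u$, so $\Delta\le v(p,q)$. Leaving index $i$ alone gives $\Delta\le D((p,u[i\leftarrow x_i]),(q,u[i\leftarrow y_i]))$ for every $u$. By (2), $v(p,x_i,y_i,i)\ge\min\{\Delta,v(p,q)\}=\Delta$. ∎

We also use Theorem 2.1 of Chistikov et al. [2019]. Consider a system with $N$ control states and one non-negative counter, whose transitions change the counter by at most one and may depend on whether it is zero. If one configuration with counter zero is reachable from another, then it is reachable in at most $14N^2$ transitions.

**Theorem 2.** *Let $T_1\not\equiv_\infty T_2$ be deterministic machines with $n$ states in total. There are a step $t=O(n^2|\Gamma|^4)$ and an experiment on the blank tape, with at most $2t$ atomic interventions, in which exactly one machine has accepted by step $t$.*

*Proof.* We build a graph with *state nodes* $(p,q)$ and *cell nodes* $(q,a,b,i)$. The *goals* are the state nodes with exactly one final state. These are exactly the nodes with $v=0$.

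Suppose $\delta(p,a)=(p',a',d)$ and $\delta(q,b)=(q',b',e)$. Let $\mathit{Next}(p,a;q,b)$ consist of $(p',q')$ together with

- the node $(p',a',b',-d)$, if $d=e$;
- all nodes $(p',c,c',i)$, if $d\ne e$.

We claim that the least value of $v$ on this set is the minimum, over $x$, of $D$ between the successors of $(p,x[0\leftarrow a])$ and $(q,x[0\leftarrow b])$.

For $d=e$ this is Lemma 3. For $d\ne e$, the successor tapes hold at index $i$ the contents of two different cells, at most one of which has just been written. As $x$ varies, we obtain there either all pairs of symbols or all pairs with one entry fixed. By (2), both families give the same least value of $v(p',\cdot,\cdot,i)$. The claim again follows from Lemma 3.

Draw edges

- from each non-goal $(p,q)$ to $\mathit{Next}(p,a;q,a)$, for all $a$;
- from $(q,a,b,0)$ to $\mathit{Next}(q,a;q,b)$;
- from $(q,a,b,i)$ with $i\ne0$ to $(\mathit{Out}(q,c),a,b,i-\mathit{Dir}(q,c))$, for all $c$.

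In the definition of $v$, an intervention at step 0 either just changes $x$ or makes the two configurations identical. So by the claim and Lemma 3, the value of a non-goal node is one more than the least value of its successors. Thus $v$ is the distance to a goal.

Encode a cell node by the control state $(q,a,b,\operatorname{sign} i)$ and the counter value $|i|$. Edges of the third kind change the counter by one. Every other passage from one cell node to the next, directly or through state nodes, starts at $i=0$ and ends at $i=\pm1$ or at a freely chosen $i$. We simulate it by a zero test, followed in the latter case by a loop that loads the counter. A source and a target state likewise handle the initial and final stretches of state nodes.

This system has $O(n|\Gamma|^2)$ control states. By the cited theorem, some path from $(q_0^1,q_0^2)$ to a goal has $O(n^2|\Gamma|^4)$ cell nodes. After removing cycles, it has at most $n^2$ state nodes. This bounds $t=v(q_0^1,q_0^2)$.

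Take an experiment attaining $t$, and express its initial tape by interventions at step 0 on the blank tape. For each machine and each step $s<t$, keep the latest intervention, if any, that has hit the cell scanned at step $s$ since that machine's previous visit to it (or since the start). Delete all others. By induction on $s$, both machines scan the same symbols as before, and at most $2t$ interventions remain. ∎

## 5 Encoding the Halting Problem

In this section we show that three hypotheses of Theorem 1 are needed. Fix any alphabet $\Gamma$ with at least 16 symbols. Symbols not used by a construction are read as blanks.

Call a state *blind* if its instruction does not depend on the scanned symbol. A machine $M$ is *tidy* if, in its undisturbed computation on the blank tape up to acceptance, it is in a blind state whenever it first scans a cell. Its sequence of states is then the same on every initial tape.

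A two-symbol machine can be made tidy by flagging the leftmost and rightmost visited cells. At the start, and on moving beyond a flag, it acts as if it had scanned a blank and updates the flags. So it is undecidable whether a tidy machine with an eight-symbol alphabet $\Gamma_M$ accepts. Below, $M$ is such a machine, with a non-final initial state.

For $r=0$ we let two machines read different copies of the same data at the same moment. An intervention on that reading erases the only difference between them.

**Theorem 3.** *The relation $\equiv_0$ is undecidable for deterministic machines over $\Gamma$.*

*Proof.* We use the symbols $\Gamma_M\times\{-1,1\}$, one of which serves as the blank, and refer to cells by absolute position. A symbol $b$ in cell $j$ of $M$ is stored in *block* $j$, as $(b,-1)$ at $5j-1$ and $(b,1)$ at $5j+1$. These are the *data positions*.

Machines $T_1$ and $T_{-1}$ share one program, which works in rounds. A round starts at position $5j$ in a state $(q,a,\sigma)$ with $\sigma=\pm1$. Let $(q',b,d)$ be the instruction of $M$ for $(q,a)$, and put $j'=j+d$. If $q'$ is final, the program accepts when $\sigma=1$ and enters a non-final sink otherwise. If $q'$ is not final, it proceeds in three phases.

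1. It visits $5j-d,\ 5j,\ 5j+d,\ 5j+2d,\ 5j+3d$, storing $b$ in block $j$. It is now at $5j'-2d$.
2. It reaches $5j'+\sigma$ in exactly three moves. If $\sigma=d$, it goes through $5j'-d$ and $5j'$. If $\sigma=-d$, it goes through $5j'-3d$ and $5j'-2d$.
3. It scans a symbol $(a',\sigma')$ and moves to $5j'$. Its new state is $(q',\#,\sigma)$ if $q'$ is blind, and $(q',a',\sigma')$ otherwise.

All other writes are blanks, and only phase 3 depends on the scanned symbol. Machine $T_\sigma$ starts in $(q_0,\#,\sigma)$. If $M$ accepts, then without interventions $T_1$ accepts and $T_{-1}$ does not.

Suppose $M$ does not accept, and fix an experiment of radius 0. An intervention changes a symbol that is overwritten in the same step, so it matters only in phase 3. At the start of the first round the following hold:

- both heads are at the same position $5j$, and the states are $(q,a,1)$ and $(q,a,-1)$, where $j,q,a$ agree with the undisturbed computation of $M$;
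- outside block $j$, the tapes agree on all data positions and correctly store every cell that $M$ has visited.

A round preserves these conditions if $q'$ is blind. It also preserves them if $q'$ is not blind and phase 3 suffers no intervention, since by tidiness block $j'$ has been written. As long as they hold, neither machine accepts.

In the remaining case, both machines scan the same symbol in phase 3 and begin the next round in the same state and position. Unless both stop at once, its first phase makes their tapes agree on all data positions. Their states coincide from then on. Hence $T_1\equiv_0T_{-1}$. ∎

Gladyshev et al. [2026] also admit set-valued equations. Say that a calculator has *one choice* if the equation for $S$ returns two states at $q_0$, this state is never re-entered, and everything else is as in Definition 1. An intervention applies to both branches. The outcome is the first step at which some branch accepts.

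**Theorem 4.** *For every $0\le r\le\infty$, the relation $\equiv_r$ is undecidable for calculators over $\Gamma$ with one choice.*

*Proof.* We use the choice like an authentication key. Both calculators choose a tag $\sigma\in\{-1,1\}$ and simulate $M$ step by step, attaching $\sigma$ to every symbol they write. On scanning the other tag in a non-blind state, they raise an *alarm* and accept. If the simulation reaches a final state, the first calculator accepts and the second enters a non-final sink.

If $M$ accepts, the calculators differ without interventions, because tidiness excludes alarms.

Suppose $M$ does not accept, and fix an experiment. We claim that both branches follow the undisturbed computation of $M$ until the first alarm. While they do so, they make the same moves, so every intervention hits the same cell on both. In a non-blind state they scan a cell that both have written. If it has not been hit since, both read it correctly. Otherwise they scan the same symbol, whose tag is wrong for one of them, and that branch raises an alarm. This proves the claim.

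In both calculators the outcome is therefore the time of acceptance by the first alarm, or $\infty$ if there is none. ∎

Finally, we limit the number of interventions. For $k:\mathbb N\to\mathbb N$, let $\mathrm{EQ}(k)$ be the following problem. Given deterministic machines over $\Gamma$ with $n$ states in total, do they have the same outcome in all experiments of radius $\infty$ with at most $k(n)$ atomic interventions?

**Theorem 5.** *There is a constant $C$, depending only on $\Gamma$, such that:*

- *(a) if $k(n)\ge Cn^2$ for all $n$, then $\mathrm{EQ}(k)$ is NL-complete;*
- *(b) if $k$ is computable and $k(n)\le n^2/900$ for all $n$, then $\mathrm{EQ}(k)$ is undecidable.*

*Proof.* In (a), Theorem 2 shows that the problem coincides with $\equiv_\infty$, so Theorem 1 applies. Part (b) is proved in the Technical Appendix. That proof also shows that the quadratic dependence on $n$ in Theorem 2 is optimal. ∎

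## 6 Potential Applications

Theorem 1 gives an exact test of whether a change to a machine preserves its acceptance time under every finite pattern of soft errors within the given radius. If it does, the same sets of timed tape variables in that radius are but-for causes of acceptance by a given step.

Sometimes only the verdict matters. Call a state *dead* if no word leads from it to $F$; a rejecting sink is an example. Call a machine *$r$-total* if it reaches a final or dead state in every experiment of radius $r$.

**Corollary 1.** *Fix $1\le r\le\infty$. For deterministic machines promised to be $r$-total, one can decide in polynomial time whether they eventually accept in the same experiments of radius $r$.*

*Proof.* Call a state *safe* if no word leads from it to a dead state. Let $T^\flat$ be $T$ with all safe states made final. By totality, $T$ and $T^\flat$ accept in the same experiments. So $T_1^\flat\equiv_rT_2^\flat$ implies that the verdicts agree.

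Conversely, suppose that at step $t$ of some experiment $T_1$ is in a safe state and $T_2$ is not. Keep the interventions before step $t$, and then force a word leading $T_2$ to a dead state. Now $T_1$ accepts by totality and $T_2$ does not. The opposite case is symmetric, so it suffices to apply Theorem 1 to $T_1^\flat,T_2^\flat$. ∎

The classical minimisation of finite automata also carries over.

**Corollary 2.** *Given a deterministic $T$, one can compute in polynomial time a deterministic $T'\equiv_\infty T$ with the fewest possible states.*

*Proof.* Write $p\approx q$ if $v(p,q)=\infty$. This equivalence relation is computable in polynomial time by Theorem 1. The graph in the proof of Theorem 2 shows that $p\approx q$ implies $\mathit{Out}(p,a)\approx\mathit{Out}(q,a)$. So every word leads equivalent machines to $\approx$-related states. Hence $T'$ needs a state for each class of states of $T$ to which some word leads from $q_0$.

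Conversely, choose a representative of each such class, and redirect the initial state and all transitions to representatives. The result behaves as $T$ with its state replaced by an equivalent one at each step. No single replacement changes the outcome, and only finitely many precede any given step. So the result is equivalent to $T$. ∎

## 7 Discussion and Future Work

We have shown that the undecidable problem of comparing the acceptance times of deterministic Turing machines becomes tractable when agreement is also required under tape interventions. Access to the scanned cell and its two neighbours is enough. Access to the scanned cell alone is not, even though it lets us dictate every symbol the machines read.

Several cases remain open. We do not know whether equivalence is decidable when interventions reach only one side of the head, for example $X_0$ and $X_1$. The construction of $E^0$ in Lemma 1 fails there, because cells to the left cannot be prepared. We also have not determined the optimal number of interventions for finite $r\ge1$. Finally, Theorem 4 uses acceptance on some branch, and its proof does not settle the case in which the choice is a fair coin and distributions of outcomes are compared.

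## Technical Appendix

### Following one cell in logarithmic space

*Proof of Lemma 2.* We first show that $K_1\ne K_2$ iff there are $j$ and $s$ with
$$\max(\ell_j,0)\le s<t,\qquad (s,i_j(s))\text{ a site},\qquad i_1(s)\ne i_2(s).\tag{3}$$
If $\ell_1\ne\ell_2$, then $K_1\ne K_2$, and (3) holds with $s=\ell_j$ the larger of the two. If $\ell_1=\ell_2$, then (3) fails at $s=\ell_j$. For larger $s$, it says that a site of $K_j$ is missing from the other set. This proves the equivalence.

Both tests therefore ask for a word and a step $s$ such that $i_j$ is non-zero at steps $s+1,\dots,t-1$. In (a), the pair $(s,i_j(s))$ must be a site, and the *weight*
$$\omega=\sum_{u=s}^{t-1}\big(d_1(u)-d_2(u)\big)$$
must be non-zero. In (b), we require $j=1$ and $i_1(s)=0$, and prescribe the symbols written at step $s$.

The algorithm guesses $w$ letter by letter and stores the current pair of states. At a guessed step $s$ it guesses $i_j(s)$. It then updates this index and the weight until the index next equals zero, where it checks the remaining conditions. Both numbers have absolute value at most $2(t-s)$, so it suffices to bound $t-s$ polynomially.

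Take a witness with $t-s$ least. Let $N=n^2$ be the number of state pairs, and put $h(u)=|i_j(u)|$ for $s<u\le t$. A *cut* deletes one or two segments of $w$ after step $s$, each beginning and ending in the same state pair, and preserves all requirements except possibly $\omega\ne0$.

There cannot be two disjoint cuts that can also be made together. They would give shorter words of weights $\omega-\alpha$, $\omega-\beta$ and $\omega-\alpha-\beta$, which are not all zero when $\omega\ne0$. In (b), even one cut contradicts minimality. We use this three times.

1. Suppose $i_j(s)$ is unconstrained, as in (a) with $s=0$ or $r=\infty$, and $h(s+1)>2N$. Three of the first visits of $h$ to the levels $1,\dots,2N+1$ have the same state pair. Deleting the segment between two of them lowers the earlier values of $h$ and keeps them positive. This gives two disjoint cuts that can be combined. So $h(s+1)\le2N$. In the constrained cases, $h(s+1)\le r+1$ with $r$ finite, or $h(s+1)=1$.
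2. Suppose $h$ reaches $h(s+1)+2N^2$. For each level from $h(s+1)$ up to this one, consider its last visit up to that moment and its first visit from that moment on. Three levels give the same two state pairs. Deleting the ascent and the descent between two of these levels preserves $h(s+1)$ and positivity. Again we obtain two disjoint cuts that can be combined.
3. If a state pair occurs three times at one level, the two intervening segments are such cuts.

Hence $t-s\le2N\big(h(s+1)+2N^2\big)$, which is polynomial in $n$. ∎

### Exhausting a budget of interventions

*Proof of Theorem 5(b).* A *toll* is a routine of three steps. The machine writes a blank and moves right, writes a blank and moves left, and inspects the cell it first erased. If this cell is blank, it enters a non-final sink. Otherwise it writes a blank and moves right. Passing a toll advances the head by one and requires an intervention at one of its last two steps. Different tolls thus require different interventions.

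To enforce $k$ tolls with $O(\sqrt k)$ states we use two cycles of coprime lengths, as in [Chistikov et al., 2019, Example 2.5]. Let $k\ge2$, and let $m$ be greatest with $m(m+1)\le k$. Take two symbols $\alpha,\beta\notin\Gamma_M$. For $\mu\in\{\alpha,\beta\}$, the machine $T_\mu$ works in four phases.

1. It writes $\mu$ at position 0 and moves right.
2. It performs one or more laps of $m$ tolls. The non-blank symbol found in the last toll of a lap decides whether another lap follows. It then moves one position left.
3. It moves $m+1$ positions left and *tests* the scanned symbol. On a blank it repeats this phase, with the test making the first move. On $\beta$ it goes to phase 4. Otherwise it enters the sink.
4. It passes $k-m(m+1)$ further tolls and then runs $M$.

Phases 2 and 3 write only blanks. In non-final states other than the test, $\alpha$ and $\beta$ have identical instructions. After $x\ge1$ laps, tests take place at the positions $xm-y(m+1)$ with $y\ge1$.

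Suppose $M$ accepts. Start on the blank tape, spend one intervention on each toll, and choose $x=m+1$. The tests find blanks until the head reaches position 0. There $T_\alpha$ enters the sink, while $T_\beta$ continues and accepts. This uses exactly $k$ interventions.

Now consider any experiment with at most $k$ interventions. The two computations agree, except at position 0, until the head first returns there. If it never does, the outcomes agree. If the mark has been overwritten, or the return is not a test, the configurations become identical.

Otherwise $xm=y(m+1)$, so $m+1$ divides $x$, and both machines have passed at least $m(m+1)$ tolls. Either machine can then start $M$ only after passing at least $k$ tolls, which exhausts the interventions. The tidy machine $M$ then runs undisturbed. So the outcomes can differ only if $M$ accepts and all $k$ interventions are used.

Since $k-m(m+1)\le2m+1$, each machine needs at most $10m+8+|Q_M|$ states. Taking a fixed accepting $M$ gives inequivalent machines with $n=O(\sqrt k)$ states that need $\Omega(n^2)$ interventions to distinguish.

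For the reduction, given $M$, put $n=48+6|Q_M|$ and $k=k(n)$. The two machines have at most $20\sqrt k+16+2|Q_M|\le n$ states in total, and we add unreachable states to make this exactly $n$. If $k<2$, we instead compare a machine that passes $k$ tolls and then runs $M$ with one that never accepts, padded in the same way. In both cases the pair is a positive instance of $\mathrm{EQ}(k)$ iff $M$ does not accept. ∎
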